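\documentclass[final]{siamltex}

\usepackage{amsfonts,amssymb,amsmath}

\newcommand{\FF}{{\mathbb F}}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\rk}{\operatorname{rank}}

\begin{document}

\title{A short proof of Roth's theorem for a system of $\star$-Sylvester equations}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
Let $\star$ be transposition over a field $\FF$, or conjugate transposition over $\FF=\CC$. For characteristic different from $2$, De Ter\'an proved that a finite system $A_iX-X^\star B_i=C_i$ is consistent exactly when two associated families of block matrices are simultaneously $\star$-congruent. We give a short elementary proof, based on one block multiplication and the rank inequality for block triangular matrices. The proof is valid in every characteristic, including $2$.
\end{abstract}

\begin{keywords}
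Roth's theorem, $\star$-Sylvester equation, simultaneous congruence, rank.
\end{keywords}

\begin{AMS}
15A24, 15A03.
\end{AMS}

A theorem of Roth \cite{roth} says that the {\em Sylvester equation} $AX-XB=C$ over a field can be solved precisely when
$\left[\begin{smallmatrix}A&C\\0&B\end{smallmatrix}\right]$ is similar to
$\left[\begin{smallmatrix}A&0\\0&B\end{smallmatrix}\right]$.
Roth used canonical forms. Flanders and Wimmer \cite{fw} replaced them by a comparison of the dimensions of two solution spaces.

For the {\em $\star$-Sylvester equation} $AX-X^\star B=C$, in which $\star$ is transposition over a field $\FF$ or conjugate transposition over $\FF=\CC$, there is a parallel criterion in terms of $\star$-congruence. It is due to Wimmer \cite{wimmer94} over $\CC$, and to De Ter\'an and Dopico \cite{dd-ELA} over fields of characteristic different from $2$. Under the same restriction, De Ter\'an \cite{deteran} extended it to systems, obtaining Theorem \ref{main_th} below for such fields. Coupled systems in several unknowns were treated by Dmytryshyn and K{\aa}gstr\"om \cite{dk} and by Dmytryshyn, Futorny, Klymchuk and Sergeichuk \cite{dfks}. These papers also exclude characteristic $2$ when transposed unknowns occur.

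The proofs in \cite{deteran} and \cite{dfks}, which follow \cite{wimmer94} and \cite{dk} respectively, first solve a system with twice as many equations and unknowns, and then obtain $X$ by averaging. In \cite{deteran} this involves spaces of pairs of matrices, described by eight block identities for each equation, and four claims about these spaces and a projection on them. In \cite{dfks} the doubled system is solved by a Roth theorem for coupled equations without transposes, which is itself proved by comparing the kernels and images of two projections.

This note gives a proof that needs no doubled system, projections or averaging. We use the map $Z\mapsto ZM+MZ^\star$ associated with a block matrix $M$. This map is block triangular, and its first diagonal block is already the coefficient matrix of the given system. One rank inequality then shows that appending the right-hand side to that coefficient matrix does not increase its rank. Since nothing is divided by $2$, the restriction on the characteristic disappears.

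Two ideas are borrowed. Turning the hypothesis into an equality of dimensions goes back to \cite{fw}. The map $Z\mapsto ZM+MZ^\star$ is standard in the study of congruence orbits, because over $\CC$ its range is the tangent space at $M$ to the orbit of $M$ (see \cite{dd-orbits} for the transpose). We also point out that the transpose case of Theorem \ref{main_th}, in any characteristic, can be deduced from a theorem of Bate, Martin, R\"ohrle and Tange on reductive groups \cite[Theorem 3.3]{bmrt}, applied over the algebraic closure of $\FF$ to the one-parameter subgroup $t\mapsto tI_m\oplus t^{-1}I_n$. Their proof relies on algebraic geometry. The proof below uses none of the results cited above.

We write $I_n$ for the identity matrix of order $n$. The {\em coordinates} of a matrix are its entries, and linearity and rank are understood over $\FF$. The exception is conjugate transposition, for which the coordinates are the real and imaginary parts of the entries, and linearity and rank are understood over $\RR$. Recall that the rank of a block triangular matrix is at least the sum of the ranks of its (possibly rectangular) diagonal blocks. To see this, choose a largest nonsingular submatrix in each diagonal block: the chosen rows and columns together form a nonsingular block triangular submatrix.

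\begin{theorem}\label{main_th}
Let $\star$ be transposition over an arbitrary field $\FF$, or conjugate transposition over $\FF=\CC$. Given $A_i\in\FF^{m\times n}$, $B_i\in\FF^{n\times m}$ and $C_i\in\FF^{m\times m}$, put
$$
M_i=\begin{bmatrix}C_i&-A_i\\B_i&0\end{bmatrix},\qquad
N_i=\begin{bmatrix}0&-A_i\\B_i&0\end{bmatrix},\qquad i=1,\ldots,\ell.
$$
The following conditions are equivalent.
\begin{itemize}
\item[{\rm(a)}] Some $X\in\FF^{n\times m}$ satisfies $A_iX-X^\star B_i=C_i$ for all $i$.
\item[{\rm(b)}] Some invertible $S\in\FF^{(m+n)\times(m+n)}$ satisfies $SM_iS^\star=N_i$ for all $i$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) $\Rightarrow$ (b): For $S=\left[\begin{smallmatrix}I_m&X^\star\\0&I_n\end{smallmatrix}\right]$, the matrix $SM_iS^\star$ is $M_i$ with $C_i$ replaced by $C_i-A_iX+X^\star B_i=0$.

(b) $\Rightarrow$ (a): Write $M=(M_i)_{i=1}^\ell$ and $N=(N_i)_{i=1}^\ell$, and define linear maps on $\FF^{(m+n)\times(m+n)}$ by
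$$
L_M(Z)=(ZM_i+M_iZ^\star)_{i=1}^\ell,\qquad L_N(Z)=(ZN_i+N_iZ^\star)_{i=1}^\ell .
$$
If $Z=\left[\begin{smallmatrix}P&-X^\star\\R&Q\end{smallmatrix}\right]$ is partitioned like $M_i$, then $ZM_i+M_iZ^\star$ equals
\begin{equation}\label{blocks}
\begin{bmatrix}A_iX-X^\star B_i&-PA_i-A_iQ^\star\\QB_i+B_iP^\star&B_iR^\star-RA_i\end{bmatrix}
+\begin{bmatrix}PC_i+C_iP^\star&C_iR^\star\\RC_i&0\end{bmatrix},
\end{equation}
and the first summand is $ZN_i+N_iZ^\star$. Arrange the input coordinates in three groups: those of $X$, of $(P,Q)$, and of $R$. Arrange the output coordinates, for all $i$ together, in three groups as well: those of the $(1,1)$ blocks, of the off-diagonal blocks, and of the $(2,2)$ blocks. By \eqref{blocks}, in these coordinates
$$
L_N=\begin{bmatrix}T_1&0&0\\0&T_2&0\\0&0&T_3\end{bmatrix},\qquad
L_M=\begin{bmatrix}T_1&U&0\\0&T_2&V\\0&0&T_3\end{bmatrix},\qquad
M-N=\begin{bmatrix}c\\0\\0\end{bmatrix}.
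$$
Here $T_1$ represents $X\mapsto(A_iX-X^\star B_i)_{i=1}^\ell$ and the column $c$ represents $(C_i)_{i=1}^\ell$. Thus (a) says that $c$ lies in the range of $T_1$.

By (b), for all $Z$ and $i$,
\begin{equation}\label{transport}
S(ZM_i+M_iZ^\star)S^\star=(SZS^{-1})N_i+N_i(SZS^{-1})^\star ,
\end{equation}
so $\rk L_M=\rk L_N$. For $E=\left[\begin{smallmatrix}0&0\\0&I_n\end{smallmatrix}\right]$, formula \eqref{blocks} gives $L_M(E)=L_N(E)=N$, and then \eqref{transport} gives $L_M(S^{-1}ES)=M$. Hence $M-N$ lies in the range of $L_M$, and appending it to $L_M$ as a column leaves the rank unchanged. Therefore
\begin{equation}\label{count}
\begin{aligned}
\rk T_1+\rk T_2+\rk T_3=\rk L_M
&=\rk\left[\begin{array}{cc|c|c}c&T_1&U&0\\\hline 0&0&T_2&V\\\hline 0&0&0&T_3\end{array}\right]\\[1mm]
&\geq\rk\,[\,c\ \ T_1\,]+\rk T_2+\rk T_3 .
\end{aligned}
\end{equation}
So $\rk\,[\,c\ \ T_1\,]\leq\rk T_1$, and $c$ lies in the range of $T_1$.
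\end{proof}

\medskip

{\em Remark.} In characteristic different from $2$, the identity $M-N=L_M(\frac12I_{m+n}-E)$ holds without assuming (b). By \eqref{count}, conditions (a) and (b) are then also equivalent to the single equality $\rk L_M=\rk L_N$. This is an analogue for congruence of the known fact that an extension of finite-dimensional modules splits if its endomorphism algebra has the same dimension as that of the split extension. Unlike Theorem \ref{main_th}, this rank criterion fails in characteristic $2$: for $m=n=\ell=1$ and $A_1=B_1=C_1=1$, both maps have rank $1$, while the equation reads $X-X=1$.

\end{document}
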